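# Distributionally Robust Fair Principal Components at the Lanczos Rate via Geodesic Bisection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust fair principal component analysis (PCA) seeks one subspace that represents two subgroups well and evenly under perturbations of their distributions. Vu, Tran, Yue and Nguyen (2022) reformulated this problem on the Stiefel manifold under restrictions on its parameters. They reached a stationarity gap of order $\tau^{-1/4}$ after $\tau$ subgradient steps, and the best general-purpose rate we know of is $\tau^{-1/2}$. We remove the restrictions and show that some optimal subspace is a principal subspace of a signed combination of the two moment matrices. This leads to an algorithm whose gap is $\tilde O(\tau^{-2})$ after $\tau$ products with these matrices, without any eigengap assumption. No randomized algorithm can improve the exponent. Under mild nondegeneracy conditions, the same rate holds for the *global* optimality gap, on average over the radii of the ambiguity set.

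## 1 Introduction

A subspace that fits a population well may fit one of its subgroups poorly, and a subspace that treats the subgroups evenly on a sample may not do so on new data. Fairness penalties address the first concern, and distributional robustness addresses the second. Together they turn an eigenvalue problem into a nonsmooth, nonconvex one. We ask how much computation this costs.

Fair PCA based on reconstruction errors goes back to Samadi et al. (2018). For two groups, Tantipongpipat et al. (2019) proved that its semidefinite relaxation is exact, and Shen et al. (2025) reduced it to univariate eigenvalue optimization. Xu, Yang and Wood (2026) characterized a penalized version spectrally under an eigengap condition. These works minimize convex functions of the subgroup errors. Robustification destroys that convexity by adding square roots of the errors.

Vu et al. (2022) introduced the robust model studied here and proved two theorems about it. The first is a finite-dimensional reformulation, valid when the penalty or the radii are small enough. The second, based on Li et al. (2021), gives the rate $\tau^{-1/4}$ for Riemannian subgradient descent when the moment matrices are nonsingular. For closely related stationarity measures, Xu et al. (2024) obtain $\tau^{-1/3}$ for non-robust fair PCA. The manifold proximal linear method of Wang et al. (2022), which covers maxima of smooth functions, obtains $\tau^{-1/2}$.

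**Contributions.** We strengthen both theorems of Vu et al.

- We reformulate the problem for all penalties and radii, and locate an optimizer among the principal subspaces of a one-parameter family of matrices (Theorem 1).
- We improve the stationarity rate to $\tilde O(\tau^{-2})$ (Theorem 2) and prove that it is optimal up to logarithms (Theorem 4).
- Under slightly stronger conditions than those of Vu et al., we obtain global optimality at rate $\tilde O(\tau^{-1})$ for each choice of radii, and at rate $\tilde O(\tau^{-2})$ on average over the radii (Theorem 3).

Several ideas are borrowed. Hazan and Koren (2016) solve trust region problems by bisecting on a multiplier with approximate eigenvectors and then rotating. Our Krylov analysis follows Musco and Musco (2015). Kelner and Nikolova (2007) studied random perturbations of low-dimensional concave minimization, and our counting argument uses the parametrization of normal cones of Minty (1962). The Gaussian conditioning in our lower bound comes from Simchowitz et al. (2018) and Braverman et al. (2020), who prove lower bounds for leading eigenvalues. Ours must also exclude approximate eigenvectors everywhere else in the spectrum. All proofs are in the appendix.

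## 2 Distributionally Robust Fair PCA

### 2.1 The Model

Let $X\in\mathbb R^d$ be the features and $A\in\{0,1\}$ the sensitive attribute, and write $a'=1-a$. Group $a$ has empirical proportion $p_a\in(0,1)$, empirical distribution $\hat{\mathbb P}_a$ and second moment matrix $M_a$. For distributions with means $m_i$ and covariances $\Sigma_i$, put
$$\mathbb W=\|m_1-m_2\|^2+\operatorname{tr}\big(\Sigma_1+\Sigma_2-2(\Sigma_2^{1/2}\Sigma_1\Sigma_2^{1/2})^{1/2}\big).$$
The ambiguity set $\mathbb B$ consists of the laws $\mathbb Q$ of $(X,A)$ with $\mathbb Q(A=a)=p_a$ whose conditionals satisfy $\mathbb W(\mathbb Q_a,\hat{\mathbb P}_a)\le\varepsilon_a$.

Throughout, $P=VV^\top$ is an orthogonal projector of rank $k$, with $1\le k<d$, and $\ell(P,X)=\|X-PX\|^2$. For $\lambda\ge0$ the problem is
$$\min_P\ \sup_{\mathbb Q\in\mathbb B}\ \mathbb E_{\mathbb Q}[\ell(P,X)]+\lambda\big|\mathbb E_{\mathbb Q_0}[\ell(P,X)]-\mathbb E_{\mathbb Q_1}[\ell(P,X)]\big|.\tag{1}$$

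### 2.2 Reformulation

Let $x_a(P)=\langle I-P,M_a\rangle$, and let $K\subset\mathbb R^2$ be the convex hull of the points $x(P)=(x_0(P),x_1(P))$. With $e_a=\sqrt{\varepsilon_a}$, define
$$u_a(t)=(\sqrt t+e_a)^2,\qquad l_a(t)=(\sqrt t-e_a)_+^2,$$
$$J_a(x)=(p_a+\lambda)u_a(x_a)+(p_{a'}-\lambda)_+u_{a'}(x_{a'})-(\lambda-p_{a'})_+l_{a'}(x_{a'}),$$
and $J=\max\{J_0,J_1\}$.

**Theorem 1 (Reformulation).** For all $\lambda,\varepsilon_0,\varepsilon_1\ge0$, the supremum in (1) equals $J(x(P))$, and the optimal value of (1) is $J^\star=\min_KJ$. Moreover, for some $\theta\in[-\pi/2,\pi]$, an optimal $P$ projects onto $k$ leading eigenvectors of $\cos\theta\,M_0+\sin\theta\,M_1$.

The expression for $J$ follows directly from the one-group calculation of Vu et al. The spectral statement is what guides our algorithm.

## 3 Geodesic Bisection Algorithm

### 3.1 Cost and Stationarity

From now on we assume $\operatorname{rank}M_a>k$. Fix $\sigma\ge\max_a\|M_a\|$ and $b>0$ with $x_a(P)\ge b$ for all $a$ and $P$. Set
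$$\Lambda=\sigma(1+2\lambda)\big(1+\max_ae_a/\sqrt b\big).$$

A *product* returns $M_0Y$ and $M_1Y$ for a chosen $Y\in\mathbb R^{d\times k}$. It takes one pass over the data, as does one Riemannian subgradient. Algorithms are given the scalar parameters and the traces $\operatorname{tr}M_a$, and they use exact arithmetic. Our remaining arithmetic is polynomial in $d$, the number of products and the logarithms of the tolerances.

Let $U\in\mathbb R^{d\times(d-k)}$ have orthonormal columns with $UU^\top=I-P$, and put $F(U)=J(x(P))$. The stationarity measure of Vu et al. is
$$\operatorname{gap}_\mu(U)=\frac{\|\hat U-U\|_F}{\mu},\qquad \hat U\in\arg\min_{U'^\top U'=I}\Big\{F(U')+\frac{\|U'-U\|_F^2}{2\mu}\Big\}.$$
They tie $\mu$ to their Lipschitz constant. We allow any $0<\mu\le1/(8\Lambda)$.

### 3.2 The Spectral Defect

Leading eigenspaces can jump as $\theta$ varies, so we will have to interpolate between two of them. We need a notion of accuracy that survives this interpolation. For symmetric $H$ with eigenvalues $\omega_1\ge\dots\ge\omega_d$, define the *defect* $\Delta_H(P)\ge0$ by
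$$\Delta_H(P)^2=\|(\omega_kI-H)_+P\|_F^2+\|(H-\omega_kI)_+(I-P)\|_F^2 .$$

**Lemma 1 (Properties of the defect).**

1. $\|(I-P)HP\|_F\le\sqrt2\,\Delta_H(P)$ and $\sum_{i\le k}\omega_i-\langle H,P\rangle\le\sqrt{2k}\,\Delta_H(P)$.
2. $|\Delta_H(P)-\Delta_{H'}(P)|\le3\sqrt d\,\|H-H'\|$.
3. Let $(P_t)_{t\in[0,1]}$ be a shortest geodesic from $P_0$ to $P_1$, obtained by rotating each pair of principal vectors at constant speed. Then $\Delta_H(P_t)^2\le\Delta_H(P_0)^2+\Delta_H(P_1)^2$.

**Lemma 2 (Krylov subroutine).** Let $\|H\|\le1$ and $\eta,\beta\in(0,1)$. With $O(\eta^{-1/2}\log\frac d{\eta\beta})$ multiplications of $H$ by $d\times k$ matrices, one can compute $P$ such that $\Delta_H(P)\le3\sqrt k\,\eta$ with probability at least $1-\beta$.

### 3.3 Algorithm and Convergence Guarantees

Call $f=\max\{f_0,f_1\}$ *admissible* if $f_0,f_1$ are $C^1$ near $K$ and, for every $x\in K$,

- $\sigma\|\nabla f_a(x)\|_1\le\Lambda$ for $a=0,1$;
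- the segment $[\nabla f_0(x),\nabla f_1(x)]$ avoids the quadrant $(-\infty,0]^2$.

Appendix A.1 shows that $J$ is admissible. Write $\partial f(x)$ for the convex hull of the gradients of the active pieces. Outside the excluded quadrant, the polar angle is continuous with values in $(-\pi/2,\pi)$. Let $\alpha(P)$ be the angle of $\nabla f_a(x(P))$ for the first active index $a$, and let
$$H(\theta)=(\cos\theta\,M_0+\sin\theta\,M_1)/(2\sigma).$$

**Algorithm 1 (Geodesic bisection).** The input is an admissible $f$ and tolerances $\eta,\zeta$.

1. Set $\theta_-=-\pi/2$ and $\theta_+=\pi$. Compute $P_\pm$ by applying Lemma 2 to $H(\theta_\pm)$.
2. While $\theta_+-\theta_->\eta/\sqrt d$, apply Lemma 2 at the midpoint $\theta$ to obtain $P$. If $\alpha(P)\ge\theta$, replace $(\theta_-,P_-)$ by $(\theta,P)$. Otherwise replace $(\theta_+,P_+)$.
3. Let $P_t$ be a shortest geodesic from $P_-$ to $P_+$, and let $\theta_t=(1-t)\theta_-+t\theta_+$. Bisect $[0,1]$, keeping $\alpha(P_t)\ge\theta_t$ at the left end and $\alpha(P_t)\le\theta_t$ at the right end.
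4. When the interval is shorter than $\zeta/(3\sqrt k)$, output $P_t$ at either end.

Step 3 needs no new products, because the range of $P_t$ lies in the sum of the ranges of $P_-$ and $P_+$.

**Proposition 1 (Approximate fixed point).** With probability at least $1-\beta$, Algorithm 1 uses $O(\eta^{-1/2}\log^2\frac d{\eta\beta})$ products and outputs a projector within Frobenius distance $\zeta$ of a projector $P^*$ with the following property. For some $w\in\partial f(x(P^*))$ and $H_w=w_0M_0+w_1M_1$,
$$\|(I-P^*)H_wP^*\|_F\le24\Lambda\sqrt k\,\eta,\qquad w^\top x(P^*)-\min_{x\in K}w^\top x\le24\Lambda k\eta.\tag{2}$$

**Theorem 2 (Convergence guarantee).** Let $\lambda,\varepsilon_0,\varepsilon_1\ge0$ be arbitrary, $0<\delta\le\Lambda$ and $\mu\le1/(8\Lambda)$. Run Algorithm 1 with $f=J$, $\eta=\delta/(400\Lambda\sqrt k)$ and $\zeta=\mu\delta/6$. With probability at least $1-\beta$, its output satisfies $\operatorname{gap}_\mu(U)\le\delta$ after
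$$\tau=O\Big(k^{1/4}\sqrt{\Lambda/\delta}\,\log^2\frac{d\Lambda}{\delta\beta}\Big)$$
products. In terms of $\tau$, the gap is $O\big(\Lambda\sqrt k\,\log^4(d\tau/\beta)/\tau^2\big)$. The implied constants are absolute.

## 4 Global Optimality

The pieces $J_a$ are concave, so a stationary point need not be optimal. However, their tangents at a point $\xi$ give a convex majorant of $J$,
$$f_\xi(x)=\max_a\big\{J_a(\xi)+\nabla J_a(\xi)^\top(x-\xi)\big\},$$
and by (2) Algorithm 1 minimizes $f_\xi$ globally. It remains to search over $\xi$.

Fix $\kappa\ge2$ and $\bar e>0$ such that $K\subset[b,\kappa b]^2$ and $e_0,e_1\in[\bar e,\kappa\bar e]$. In this section $\Lambda$ is defined with $\kappa\bar e$ in place of $\max_ae_a$. We assume that, for each $a$,
$$\lambda<p_a,\qquad\text{or}\qquad\lambda>p_a\ \text{ and }\ \kappa^2\bar e^2\le b.\tag{3}$$
This is a uniform version of the hypothesis of Vu et al. that excludes $\lambda=p_a$. Put $\Gamma=(1+\lambda)\kappa\bar e\,b^{-3/2}$.

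**Algorithm 2 (Global search).** Start with the single square $[b,\kappa b]^2$. Repeat the following steps, where $h$ is the current side length.

1. For each current square with center $\xi$, use Algorithm 1 to find $P_\xi$ with $v_\xi:=f_\xi(x(P_\xi))\le\min_Kf_\xi+\delta/2$.
2. If $\Gamma h^2\le\delta/2$, output the $P_\xi$ with the least $v_\xi$.
3. Keep the squares with $v_\xi\le\min_{\xi'}v_{\xi'}+\Gamma h^2+\delta/2$, and split each into four.

**Theorem 3 (Global guarantee).** Assume (3) and $0<\delta\le\Lambda$, and let $\mathcal L=\log\frac{2d(\Lambda+\bar e\sqrt b)}{\delta\beta}$.

1. For every choice of radii, with probability at least $1-\beta$, Algorithm 2 returns $P$ with $J(x(P))\le J^\star+\delta$ and uses
$$O\Big(\big(1+(\bar e\sqrt b/\delta)^{1/2}\big)\sqrt{k\Lambda/\delta}\;\mathcal L^2\Big)$$
products.
2. If $(e_0,e_1)$ is drawn from a density bounded by $\kappa/\bar e^2$, the expected number of products is $O\big(\sqrt{k\Lambda/\delta}\;\mathcal L^3\big)$.

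The implied constants depend only on $\kappa$, $\lambda$ and $p_0$.

In part 2 the data are fixed and arbitrary. Only the two radii are random, for example with $(e_0,e_1)$ uniform on $[\bar e,2\bar e]^2$. Optimality refers to the radii drawn.

## 5 A Matching Lower Bound

**Theorem 4 (Lower bound).** There are absolute constants $c,C>0$ with the following property. Fix any $\lambda,\varepsilon_0,\varepsilon_1,p_0,\sigma$, and let $k=1$, $\tau\ge1$ and $d\ge C\tau^6$. For every randomized algorithm that uses at most $\tau$ products, there is an instance with $\frac\sigma{12}I\preceq M_a\preceq\sigma I$ on which, with probability at least $1/2$,
$$\operatorname{gap}_\mu(U)\ge\frac{c\sigma}{\tau^2}\ \text{ for all }\mu\le\frac1{8\Lambda},\qquad\text{and}\qquad F(U)-J^\star\ge\frac{c\sigma}{\tau^2}.$$

On these instances one may take $b=\sigma(d-1)/12$ and $\kappa=12$, so $\Lambda\le2\sigma(1+2\lambda)$ for large $d$. The hard distribution does not depend on the radii. Thus the dependence on $\delta$ in Theorem 2 and in part 2 of Theorem 3 is optimal up to logarithms. We do not claim optimality in $k$ or $\lambda$, or for part 1 of Theorem 3. Our arguments are specific to binary attributes.

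## A Proofs

### A.1 Proofs of Section 2

We first record some properties of $J$. For $t>0$,
$$u_a'(t)=1+e_a/\sqrt t,\qquad l_a'(t)=(1-e_a/\sqrt t)_+ .$$
Hence each $J_a$ is concave and $C^1$ on $(0,\infty)^2$, and $\sigma\|\nabla J_a\|_1\le\Lambda$ on $[b,\infty)^2$. Since $u_a'\ge1\ge l_a'$,
$$\partial_0J_a+\partial_1J_a\ge1.\tag{4}$$
Put $A_j=(p_j+\lambda)u_j'(x_j)>0$. Then $\partial_aJ_a=A_a$ and $\partial_{a'}J_a>-A_{a'}$. Both gradients therefore have positive inner product with $(1/A_0,1/A_1)$, so their segment avoids $(-\infty,0]^2$. Thus $J$ is admissible, and so is $f_\xi$ for every $\xi\in[b,\infty)^2$.

**Proof of Theorem 1.** Vu et al. (2022, Section 3.2) prove that
$$\sup_{\mathbb W(\mathbb Q_a,\hat{\mathbb P}_a)\le\varepsilon_a}\upsilon\,\mathbb E_{\mathbb Q_a}[\ell(P,X)]=\begin{cases}\upsilon\,u_a(x_a(P))&\text{if }\upsilon\ge0,\\ \upsilon\,l_a(x_a(P))&\text{if }\upsilon<0.\end{cases}$$
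Write the absolute value in (1) as a maximum over two signs. For each sign, the supremum separates over the groups, with coefficients $p_a+\lambda$ and $p_{a'}-\lambda$. This gives $J(x(P))$.

For the other claims we use Proposition 1, whose proof does not rely on them. Suppose first that $\operatorname{rank}M_a>k$, and let $\xi$ minimize $J$ over $K$. Apply the proposition to the convex function $f_\xi$. The second bound in (2) gives
$$J(x(P^*))\le f_\xi(x(P^*))\le f_\xi(\xi)+24\Lambda k\eta=J^\star+24\Lambda k\eta .$$
By (5) below, $\Delta_{H(\theta^*)}(P^*)\le6\sqrt{2k}\,\eta$ for some $\theta^*\in[-\pi/2,\pi]$. Let $\eta\to0$ and pass to a convergent subsequence of $(\theta^*,P^*)$. The limit has value $J^\star$ and zero defect, so it is a leading eigenprojector by Lemma 1.

In general, apply this to $M_a+tI$ and let $t\downarrow0$. The function $J$ is continuous on $[0,\infty)^2$, and being a leading eigenprojector is a closed condition, so compactness completes the proof. ∎

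### A.2 Proofs of Section 3

**Proof of Lemma 1.** Write $H-\omega_kI=H^+-H^-$ for the decomposition into positive and negative parts. Then
$$(I-P)HP=(I-P)H^+P-(I-P)H^-P,$$
$$\sum_{i\le k}\omega_i-\langle H,P\rangle=\operatorname{tr}\big(H^+(I-P)\big)+\operatorname{tr}(H^-P).$$
Both matrices under the traces have rank at most $k$. Part 1 follows from the triangle and Cauchy–Schwarz inequalities.

For part 2, Weyl's inequality shows that $H-\omega_kI$ changes by at most $2\sqrt d\,\|H-H'\|$ in Frobenius norm. Taking the positive or negative part is nonexpansive in that norm, and $2\sqrt2\le3$.

For part 3, principal vectors split $\mathbb R^d$ orthogonally into a subspace on which $P_0=P_1$ and a family of planes. In each plane, $P_0$ and $P_1$ project onto unit vectors $v_0,v_1$ with $v_0^\top v_1\ge0$. There $P_t$ projects onto a unit vector $v_t=c_0v_0+c_1v_1$ with $c_0,c_1\ge0$. Hence $c_0^2+c_1^2\le1$, and Cauchy–Schwarz gives $v_tv_t^\top\preceq v_0v_0^\top+v_1v_1^\top$. Rotating the plane by a right angle gives the same inequality for the complements. Therefore
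$$P_t\preceq P_0+P_1,\qquad I-P_t\preceq(I-P_0)+(I-P_1).$$
It remains to note that $\Delta_H(P)^2=\langle(H^-)^2,P\rangle+\langle(H^+)^2,I-P\rangle$. ∎

**Proof of Lemma 2.** Draw a standard Gaussian $G\in\mathbb R^{d\times k}$. In an eigenbasis of $H$, split it into its first $k$ rows $G_1$ and the remaining rows $G_2$. Split $H$ into diagonal blocks $H_1,H_2$ likewise. The distance from a row of $G_1$ to the span of the other rows is distributed as $|N(0,1)|$. A union bound, with Markov's inequality for $\|G_2\|_F^2$, shows that $Z=G_2G_1^{-1}$ satisfies $\|Z\|_F\le R=(d/\beta)^{O(1)}$ with probability at least $1-\beta$. Assume this event.

For $s\in[\omega_k-2\eta,\omega_k-\eta]$, let $q_s(t)=T_n(1+t-s)$, where $T_n$ is the Chebyshev polynomial. Then $|q_s|\le1$ at eigenvalues not exceeding $s$, and $q_s$ increases on $[s,\infty)$. On $(1,1+3\eta]$ the derivative of $\operatorname{arccosh}$ is at least $1/(4\sqrt\eta)$. Hence
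$$\min\Big\{q_s(\omega_k),\ \frac{q_s(\omega_k+\eta)}{q_s(\omega_k)}\Big\}\ge\tfrac12\exp\big(n\sqrt\eta/4\big)\ge\frac{2R}\eta$$
for a suitable $n=O(\eta^{-1/2}\log\frac d{\eta\beta})$.

The range of $q_s(H)G$ is the range of $\binom IE$, where $E=q_s(H_2)Zq_s(H_1)^{-1}$. Let $P$ project onto it. Let $\Pi_{\rm lo}$ and $\Pi_{\rm hi}$ be the spectral projectors of $H$ for $(-\infty,s]$ and $[\omega_k+\eta,\infty)$. The rows of $E$ indexed by $\Pi_{\rm lo}$ form a matrix of Frobenius norm at most $\eta/2$. So do the columns indexed by $\Pi_{\rm hi}$, because $\|q_s(H_2)\|\le q_s(\omega_k)$. It follows that
$$\|\Pi_{\rm lo}P\|_F\le\eta/2,\qquad\|\Pi_{\rm hi}(I-P)\|_F\le\eta/2 .$$
Consequently $\Delta_H(P)^2\le(4k\eta^2+\eta^2)+(k\eta^2+\eta^2)\le9k\eta^2$.

It remains to find a valid $s$. Let $\hat\omega$ be the $k$-th largest eigenvalue of the compression of $H$ to the range of $[G,HG,\dots,H^nG]$. Interlacing gives $\hat\omega\le\omega_k$. For $s=\omega_k-\eta$, every $v=\binom y{Ey}$ lies in this range and satisfies
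$$v^\top(H-sI)v\ge\eta\|y\|^2-2(\eta/2)^2\|y\|^2\ge0.$$
These vectors form a $k$-dimensional space, so $\hat\omega\ge\omega_k-\eta$. Thus $s=\hat\omega-\eta$ is valid, and $O(n)$ multiplications suffice. ∎

**Proof of Proposition 1.** There are $O(\log(d/\eta))$ calls to Lemma 2. Use fresh randomness in each and divide $\beta$ evenly among them. This gives the stated cost. Assume that all calls succeed.

The inequalities $\alpha(P_-)\ge\theta_-$ and $\alpha(P_+)\le\theta_+$ hold initially by admissibility, and step 2 preserves them. If step 3 were continued forever, its intervals would shrink to a point $t^*$. Put $P^*=P_{t^*}$ and $\theta^*=\theta_{t^*}$. The geodesic has Frobenius speed at most $\pi\sqrt{k/2}\le3\sqrt k$, so the output is within $\zeta$ of $P^*$.

Along a subsequence of left endpoints the chosen active index is constant, and it remains active in the limit. The same holds for right endpoints. So one active gradient at $x(P^*)$ has angle at least $\theta^*$, and one has angle at most $\theta^*$. The angle is continuous on the segment between them, so some $w\in\partial f(x(P^*))$ has angle exactly $\theta^*$. Thus $H_w=2\sigma\|w\|_2H(\theta^*)$, where $2\sigma\|w\|_2\le2\Lambda$.

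Since $\|H(\theta^*)-H(\theta_\pm)\|\le\eta/\sqrt d$, part 2 of Lemma 1 gives $\Delta_{H(\theta^*)}(P_\pm)\le6\sqrt k\,\eta$. Part 3 then gives
$$\Delta_{H(\theta^*)}(P^*)\le6\sqrt{2k}\,\eta.\tag{5}$$
Finally, $w^\top x(P)=\operatorname{tr}H_w-\langle H_w,P\rangle$, so part 1 and Ky Fan's maximum principle give (2). ∎

**Proof of Theorem 2.** Let $P^*$ and $w$ be as in Proposition 1. By aligning principal vectors, choose $U^*$ with $U^*U^{*\top}=I-P^*$ and $\|U-U^*\|_F\le\|P-P^*\|_F\le\zeta$.

Extend each piece of $F$ to all matrices by $F_a(U)=J_a(\|M_0^{1/2}U\|_F^2,\|M_1^{1/2}U\|_F^2)$. The functions $(y+e)^2$ and $y^2-(y-e)_+^2$ are convex and nondecreasing for $y\ge0$. Hence $F_a(U)+\lambda\|M_{a'}^{1/2}U\|_F^2$ is convex. Average the resulting tangent inequalities over the active pieces, with the weights that define $w$. For $D=\hat U-U^*$ this gives
$$F(\hat U)\ge F(U^*)+2\langle H_wU^*,D\rangle-\lambda\sigma\|D\|_F^2 .$$
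Since $U^{*\top}D+D^\top U^*=-D^\top D$,
$$2\langle H_wU^*,D\rangle=2\langle P^*H_wU^*,D\rangle-\langle U^{*\top}H_wU^*,D^\top D\rangle .$$
By (2), the Riemannian subgradient $2P^*H_wU^*$ has norm $r\le48\Lambda\sqrt k\,\eta$. Both $\|H_w\|$ and $\lambda\sigma$ are at most $\Lambda$. With $\rho=\|\hat U-U\|_F$ we obtain
$$F(\hat U)\ge F(U^*)-r(\rho+\zeta)-2\Lambda(\rho+\zeta)^2 .$$

The definition of $\hat U$ gives $F(\hat U)+\rho^2/(2\mu)\le F(U^*)+\zeta^2/(2\mu)$. Combine the two inequalities, use $4\mu\Lambda\le1/2$ and divide by $\rho+\zeta$. The result is $\rho-\zeta\le2\mu r+(\rho+\zeta)/2$. Therefore
$$\operatorname{gap}_\mu(U)=\rho/\mu\le4r+3\zeta/\mu\le\delta.$$
The cost follows from Proposition 1. ∎

### A.3 Proofs of Section 4

**Proof of Theorem 3.** Here $c,C>0$ depend only on $\kappa,\lambda,p_0$. By homogeneity we may assume $b=1$.

*Cost of one call.* Run Algorithm 1 on $f_\xi$ with $\zeta=\eta$. By convexity and (2), the error at $P^*$ is at most $24\Lambda k\eta$. Moving to the output adds at most $\Lambda\sqrt{2k}\,\zeta$, since the difference of the projectors has rank at most $2k$. So $\eta=\delta/(52\Lambda k)$ suffices.

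There are $O(\mathcal L)$ levels, and the full subdivision contains $N\le C(1+\bar e/\delta)$ squares. Give each call failure probability $\beta/N^2$. A call then costs $O(\sqrt{k\Lambda/\delta}\,\mathcal L^2)$ products. The event that some call fails has probability at most $\beta/N$, and it contributes at most one call in expectation. Assume from now on that no call fails.

*Correctness.* Put $c_{aa}=p_a+\lambda$ and $c_{aa'}=p_{a'}-\lambda$. By (3) these numbers are nonzero, and on $[1,\kappa]^2$,
$$J_a(x)=\sum_j\big(c_{aj}(x_j+e_j^2)+2|c_{aj}|e_j\sqrt{x_j}\big).$$
The tangent at $\xi$ exceeds $J_a(x)$ by $\sum_j|c_{aj}|e_j(\sqrt{x_j}-\sqrt{\xi_j})^2/\sqrt{\xi_j}$. Hence
$$J(x)+c\,\Gamma\|x-\xi\|^2\le f_\xi(x)\le J(x)+\Gamma\|x-\xi\|^2.\tag{6}$$
In particular, every $v_\xi$ is at least $J^\star$. A square containing a minimizer of $J$ on $K$ has $v_\xi\le J^\star+\Gamma h^2+\delta/2$. Such a square is never discarded, so the output has value at most $J^\star+\delta$.

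*Worst-case count.* At a level where squares are split, $\delta/2<\Gamma h^2$. For a kept square with center $\xi$, put $x=x(P_\xi)$. Then (6) gives
$$J^\star\le J(x)\le v_\xi\le J^\star+4\Gamma h^2,\qquad\|x-\xi\|\le Ch.\tag{7}$$
On $[1,\kappa]^2$ we have $\|\nabla J_a\|\le C(1+\bar e)$ and $\partial_aJ_a\ge c(1+\bar e)$. So (7) implies $|J_a(\xi)-J^\star|\le C(1+\bar e)h$ for some $a$. Each grid line parallel to the $x_a$-axis contains at most $C$ centers with this property. Hence at most $C/h$ squares are kept, and summing over the levels proves part 1.

*Average count.* For a kept square let $S=\{x'\in K:\|x'-x\|\le3h\}$. We distinguish two cases.

**Case A: one piece $J_a$ is active throughout $S$.** Put $g=\nabla J_a(\xi)$. For $x'\in S$, concavity gives $J^\star\le J_a(x')\le v_\xi+g^\top(x'-x)$. By (7),
$$g^\top(x'-x)\ge-4\Gamma h^2.\tag{8}$$
Let $\pi_K$ be the Euclidean projection onto $K$, and let $z=\pi_K(x-g/\Gamma)$. The projection inequality gives $g^\top(z-x)\le-\Gamma\|z-x\|^2$. If $\|z-x\|>3h$, the point of $[x,z]$ at distance $3h$ from $x$ violates (8). Thus $\|z-x\|\le3h$. Since $\pi_K$ is nonexpansive,
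$$\|\pi_K(Y_{a,\xi})-\xi\|\le Ch,\qquad\text{where }Y_{a,\xi}=\xi-\nabla J_a(\xi)/\Gamma.\tag{9}$$

The $j$-th coordinate of $Y_{a,\xi}$ is
$$\xi_j-\frac{c_{aj}}\Gamma-\frac{|c_{aj}|\,e_j}{\Gamma\sqrt{\xi_j}}.$$
So $Y_{a,\xi}$ has density at most $C$. It also lies in a disc $B_a$ of radius $C$, centered at $-(c_{a0},c_{a1})/\Gamma$, which does not depend on $\xi$. Neither $K$ nor the grid depends on the radii. The expected number of grid centers satisfying (9) for some $a$ is therefore at most
$$\sum_aC\int_{B_a}\#\{\xi:\|\pi_K(y)-\xi\|\le Ch\}\,dy\le C.$$

**Case B: neither piece is active throughout $S$.** Then $\lambda>0$, since $J_0=J_1$ when $\lambda=0$. The connected set $S$ contains a point $x'$ with $J_0(x')=J_1(x')$. By (7), this common value is within $C(1+\bar e)h$ of $J^\star$.

In the coordinates $t_j=(p_j+\lambda)u_j(x_j)$ we have $J_a=t_a+\psi_{a'}(t_{a'})$, where $\psi_j$ has Lipschitz constant at most $|p_j-\lambda|/(p_j+\lambda)<1$. Consequently, any two points $x',x''\in K$ satisfy
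$$\max_a|J_a(x')-J_a(x'')|\ge c\|t'-t''\|_\infty\ge c(1+\bar e)\|x'-x''\|_\infty .$$
All points arising in Case B are thus within $Ch$ of each other. They account for at most $C$ squares.

Each level therefore keeps $O(1)$ squares in expectation, which proves part 2. ∎

### A.4 Proofs of Section 5

We use two published facts.

- If a real matrix $B$ satisfies $B^n=0$, then $|y^\top By|\le\|B\|\cos\frac\pi{n+1}$ for all unit vectors $y$ (Haagerup and de la Harpe, 1992).
- Let $Z$ be a symmetric $d\times d$ matrix with independent centered Gaussian entries, of variance $1/d$ above the diagonal and $2/d$ on it. Then $d^{2/3}(\omega_1(Z)-2)$ converges in distribution (Tracy and Widom, 1996). The same holds for $-Z$.

**Proof of Theorem 4.** Take $M_0=M_1=M=\frac\sigma6(3I+Z)$. This is a valid instance when $\|Z\|\le5/2$. Fix the algorithm's random seed, and let $n=\tau+1$. We may assume that it knows $\operatorname{tr}Z$ and multiplies $Z$ by adaptively chosen orthonormal vectors $v_1,\dots,v_n$. By using the last query for its output, we may also assume that $P=vv^\top$ with $v=Wy$, where $W=[v_1,\dots,v_n]$ and $\|y\|=1$.

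*The information revealed.* Put $z_i=v_i^\top Zv_i$ and $g_i=(I-\sum_{j\le i}v_jv_j^\top)Zv_i$. Given the past, the compression of $Z$ to $\{v_1,\dots,v_{i-1}\}^\perp$ is a Gaussian matrix of the same kind, conditioned only on its trace. This follows by induction from rotation invariance. Hence, given the past:

- $g_i$ is centered Gaussian with covariance $(I-\sum_{j\le i}v_jv_j^\top)/d$;
- $z_i$ has mean $(\operatorname{tr}Z-\sum_{j<i}z_j)/(d-i+1)$ and variance at most $2/d$.

For $G=[g_1,\dots,g_n]$ it follows that $\mathbb E\|G^\top G-I\|_F^2+\sum_i\mathbb Ez_i^2=O(n^2/d)$. Let $\nu=1/(20n^2)$. If $d\ge C\tau^6$ with $C$ large, then with probability at least $0.8$,
$$\|G^\top G-I\|\le\nu,\qquad\max_i|z_i|\le\nu,\qquad\|Z\|\le5/2,\qquad\omega_1(Z)\ge2-\nu.$$
Assume this event.

*The Rayleigh quotient.* The matrix $B=W^\top G$ is strictly lower triangular, $\|B\|\le\sqrt{1+\nu}$, and
$$ZW=W\big(B^\top+\operatorname{diag}(z_i)\big)+G.$$
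Let $\gamma=2y^\top By$. Then $|v^\top Zv-\gamma|\le\nu$, and the first quoted fact gives $|\gamma|\le2-1/n^2$. Therefore
$$\omega_1(Z)-v^\top Zv\ge1/(2n^2).\tag{10}$$

*The residual.* Let $r=\|Zv-(v^\top Zv)v\|$ and $m_j=y^\top B^jy$. Thus $m_0=1$ and $m_n=m_{n+1}=0$. The vector $W(B^\top-\gamma I)y+Gy$ has norm at most $r+2\nu$. Take its inner product with $GB^{j-1}y$, whose norm is at most $(1+\nu)^{n/2}\le2$. This yields
$$|m_{j+1}-\gamma m_j+m_{j-1}|\le2r+6\nu,\qquad 1\le j\le n.$$
Define $S_{-1}=0$, $S_0=1$ and $S_j=\gamma S_{j-1}-S_{j-2}$. These are the Chebyshev polynomials of the second kind at $\gamma/2\in[-1,1]$, so $|S_j|\le j+1$. The following sum telescopes:
$$1=\sum_{j=1}^nS_{j-1}(m_{j+1}-\gamma m_j+m_{j-1})\le n(n+1)(r+3\nu).$$
Hence $r\ge1/(4n^2)$.

*Conclusion.* By (4), the function $t\mapsto J(t,t)$ increases at rate at least one. So (10) gives $F(U)-J^\star\ge\sigma/(12n^2)$.

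For the gap, let $\hat P=I-\hat U\hat U^\top$. First-order optimality of $\hat U$ provides $w\in\partial J(x(\hat P))$ with
$$2(w_0+w_1)\|(I-\hat P)M\hat P\|_F\le\operatorname{gap}_\mu(U),$$
and $w_0+w_1\ge1$ by (4). Moreover,
$$\|(I-P)MP-(I-\hat P)M\hat P\|_F\le2\sigma\|P-\hat P\|_F\le4\sigma\mu\operatorname{gap}_\mu(U)\le\tfrac12\operatorname{gap}_\mu(U).$$
Thus $\operatorname{gap}_\mu(U)\ge\|(I-P)MP\|_F=\sigma r/6\ge\sigma/(24n^2)$.

For every seed, the instance is valid and both bounds hold with probability at least $0.8$ over $Z$. Averaging over the seed gives a valid instance on which both hold with probability at least $1/2$. ∎
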